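# An acceleration limit can force infinitely many contacts in optimal two-robot motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast planners for robot fleets can be built on the structure of optimal two-robot motion. For double integrators that move from rest to rest and minimize squared acceleration, Kamm, Terpin, and D'Andrea proved that the optimum belongs to one of eight families and has at most three interior contacts. They proposed extending this classification to bounded accelerations. We show that no finite list of contact patterns exists when the Euclidean norm of each robot's acceleration is bounded. For every $n\ge2$, there is an open set of endpoint positions and limits on which every global optimum has exactly $n$ contacts. Among the data with equal initial and final barycenters, there is an open set on which the global optimum has infinitely many contacts. This set includes instances in which the two robots simply exchange places. The cause is that saturation makes the second-order separation constraint behave as a third-order one.

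## 1 Introduction

Collision-free trajectories for robot fleets are commonly planned with double-integrator dynamics and a squared-acceleration objective [2, 3]. Kamm, Terpin, and D'Andrea [1] solve this problem for two robots that start and end at rest with unbounded accelerations. Every stationary trajectory has finitely many contacts, and the global minimizers form eight families. This structure underlies the fleet planner in [2], which describes a trajectory by a finite list of contacts.

We consider the same problem with a bound on the Euclidean norm of each robot's acceleration. Extending the classification to pointwise bounds is the first direction for future work in [1]. One might expect a longer but still finite catalogue, since the added constraint is convex and the global optimality certificate of [1] carries over to the relative problem. We prove that the catalogue is infinite and that a single optimal trajectory can have infinitely many contacts.

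Accumulating contacts are known for higher-order dynamics. Robbins [4] and Milyutin (see [5]) found them for third-order state constraints. Wang et al. [6] show that minimum-time control of a scalar chain of integrators with box constraints can chatter from order four on, and not below. Karamzin et al. [7] study related contacts in elevator control. In our example the dynamics have order two. Near one particular speed, however, the optimality conditions reduce at small scales to those of Robbins's problem. The limiting self-similar solution and its ratio are his. Our use of a rescaled return map follows the standard treatment of chattering [9].

Osmolovskii, Figura, Kośka, and Wojtowicz [8] analyze the minimum-time extremals of a point mass with bounded acceleration outside a circle. Our saturated pieces solve the same extremal equations. We have not been able to compare that analysis with ours in detail, so we make no priority claim for the minimum-time problem. Our main results concern minimum effort between states of rest. There we must also leave saturation, stop both robots without collision, and do so within half a turn so that global optimality can be certified.

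> **Contributions.** For two robots with zero initial and final velocities and a Euclidean acceleration limit, in any dimension $d\ge2$, we prove the following.
>
> - The global optimum has infinitely many contacts on a relatively open set of data with equal initial and final barycenters. This set contains position swaps (Theorem 2.6).
> - Every number $n\ge2$ of isolated contacts occurs on an open set of unrestricted data. All these sets accumulate at one explicit datum (Theorem 2.7).
>
> As a by-product, minimum-time motion around one disk in the plane has infinitely many contacts on an open set of moving endpoint states (Theorem 2.8).

## 2 Results

We use the terminology of [1]. The *active set* consists of the times at which the robots are at the minimum separation, and its connected components are the *contacts*. A contact is either *isolated* or a *boundary arc*. The letter P denotes an isolated contact with positive multiplier mass, and A denotes a boundary arc. Without a limit, the possible patterns are F (free motion), P, PP, PPP, A, PA, AP, and PAP. With a limit, we obtain $\mathrm P^n$ for every $n\ge 2$, and also
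$$\cdots\text{ and the pattern}\quad \mathrm{PPP}\cdots\mathrm A\cdots\mathrm{PPP},$$
in which isolated contacts accumulate at both ends of an arc.

### 2.1 Problem formulation

Fix $d\ge2$, a horizon $T>0$, and a separation $R>0$. Write $|\cdot|$ for the Euclidean norm and $D_t$ for the distributional time derivative. A *datum* $\omega\in\mathbb R^{4d}\times(0,\infty)$ consists of the initial and final positions of the robots, strictly separated at both times, and a number $A>0$. The trajectories $x_1,x_2\in H^2((0,T);\mathbb R^d)$ have these endpoint positions and zero endpoint velocities, and solve
$$
\min\int_0^T\bigl(|\ddot x_1|^2+|\ddot x_2|^2\bigr)dt
\quad\text{s.t.}\quad |x_1-x_2|\ge R,\quad |\ddot x_1|,|\ddot x_2|\le A/2\ \text{ a.e.}
\tag{2.1}
$$

Put $r=x_1-x_2$ and $b=(x_1+x_2)/2$. The integrand equals $2|\ddot b|^2+\frac12|\ddot r|^2$. A datum is *centered* if $b(0)=b(T)$. A *swap*, in which each robot ends where the other starts, is centered.

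Every feasible pair has $|\ddot r|\le A$. For constant $b$, this inequality is equivalent to the two acceleration limits. Hence minimizers for centered data have constant barycenter, and only $r$ remains to be determined.

*Remark 2.1 (Nondimensionalization).* Measure length in units of $R$ and time in units of $\sqrt{R/A}$. The horizon becomes $L=T\sqrt{A/R}$, and the problem for centered data becomes
$$
\min J[r]:=\tfrac12\int_0^L|\ddot r|^2dt
\quad\text{s.t.}\quad r(0)=r_0,\ r(L)=r_L,\ \dot r(0)=\dot r(L)=0,\ |r|\ge1,\ |\ddot r|\le1.
\tag{2.2}
$$
Up to an orthogonal map, it depends only on the *invariants* $(|r_0|,|r_L|,\varphi,L)$, where $\varphi\in[0,\pi]$ is the angle between $r_0$ and $r_L$.

### 2.2 Optimal trajectories with many contacts

We first describe the contact laws under saturation and adapt the certificate of [1]. We then construct short chains of contacts and complete them to rest.

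#### 2.2.1 Contact laws

Let $\operatorname{sat}(p)=p/\max\{1,|p|\}$, and let $g=\frac12(|r|^2-1)$ be the clearance. A triple $(r,p,\mu)$ is *stationary* if $g\ge0$, $p$ is continuous, $\mu$ is a finite nonnegative measure supported on the active set, and
$$
\ddot r=\operatorname{sat}(p),\qquad D_t^2p=r\,\mu .
\tag{2.3}
$$
On a *free* piece, $\mu=0$ and $p$ is affine.

A triple is *saturated* if the same conditions hold with $p\ne0$ and $\ddot r=p/|p|$. Multiplying $(p,\mu)$ by a positive constant preserves this property. A saturated triple with $|p|>1$ is stationary.

Our trajectories lie in a plane, which we identify with $\mathbb C$. Up to rotation and scaling of $p$, a saturated triple is described by its *reduced state*
$$
Z=(X,V,\zeta):=\bigl(-r/u,\,-\dot r/u,\,\dot p/p\bigr),\qquad u:=p/|p| .
$$
The *critical circle*
$$
r=e^{it},\qquad p=-c\,e^{it},\qquad d\mu=c\,dt\qquad(c>0)
$$
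is saturated and has the constant reduced state $Z_c=(1,i,i)$.

On this circle all available acceleration is spent on turning. Rotating the acceleration slightly has no first-order effect on $\ddot g$. It changes the speed, and so acts on $g^{(3)}$. Accordingly, the clearance obeys a sixth-order equation, in place of the fourth-order identity in [1].

**Proposition 2.2 (Normal form).** *The values $(g,\dot g,\dots,g^{(5)})$ along free saturated motion are analytic coordinates for $Z$ near $Z_c$, and they vanish at $Z_c$. In these coordinates, free saturated motion is equivalent to*
$$
g^{(6)}=f(g,\dot g,\dots,g^{(5)}),\qquad f\text{ analytic},\quad f(0)=4 .
\tag{2.4}
$$

#### 2.2.2 Global optimality certificate

The following is the certificate of [1] with the weight $\max\{1,|p|\}$ inserted. Both the projection test and its equality case follow the argument given there.

**Proposition 2.3 (Certificate).** *Let $(r,p,\mu)$ be stationary and satisfy the endpoint conditions of (2.2). Suppose a unit vector $e$ satisfies*
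$$\langle e,r_0\rangle=\langle e,r_L\rangle=\delta\ge0,\qquad \langle e,r\rangle>0\ \text{ on }\operatorname{supp}\mu .$$
*Then $r$ is a global minimizer of (2.2), and it is the only one if $\delta>0$.*

*Suppose that $\delta=0$, that $r$ lies in $\operatorname{span}\{a,e\}$ for a unit vector $a\perp e$, and that $r$ takes at least two values on $\operatorname{supp}\mu$. Then the minimizers are the images of $r$ under the orthogonal maps that fix $a$.*

#### 2.2.3 Chains and their completion

A *bridge* is a free saturated piece between two tangential contacts, with $g>0$ in its interior. A *chain* is a saturated triple made of bridges joined at atoms of positive mass. An end contact of a chain has *scale $h$ with constant $K$* if the limits from inside the chain satisfy
$$
\ddot g\ge h^4/K,\qquad |g^{(3)}|\le Kh^3,\qquad |g^{(4)}|\le Kh^2,\qquad |Z-Z_c|\le Kh .
\tag{2.5}
$$
Let $\lambda_*\approx3.130$ be the root larger than one of $\lambda+\lambda^{-1}=1+\sqrt6$.

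**Proposition 2.4 (Chains).** *The following families exist for all sufficiently small $h>0$.*

1. *For each $n\ge2$, a family of chains with $n-1$ bridges, parametrized by $h$ and by $\sigma$ in an open square in $\mathbb R^2$. Both end contacts have scale $h$.*
2. *A family of infinite chains, parametrized by $h$, that continue the critical circle from time $0$ as saturated triples. The contacts at positive times are $t_0>t_1>\cdots$, with $t_j\to0$. The chain ends at $t_0$, this contact has scale $h$, and $t_j/t_{j+1}\to\lambda_*$.*

*In each family, the duration is $O(h)$, we have $Z=Z_c+O(h)$ throughout, and the function $g$ determines the parameters. The duration, the swept angle, the reduced end states, and the ratio of the end values of $|p|$ are continuous in the parameters. The constants and the admissible range of $h$ depend only on $n$.*

We next stop the robots. A large atom at an end contact drives $p$ into the unit disk, where the control again acts directly on $\ddot g$. If $|p|$ is only slightly larger than one, this happens before the small positive value of $\ddot g$ in (2.5) is used up.

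The limiting stopping maneuver is explicit. Let $S\approx0.8128$ be the unique root in $(0.8,0.82)$ of
$$
\Phi(S):=\frac{S}{1-S^2}-2S-\log\frac{2+\sqrt{3+S^2}}{1+S}.
\tag{2.6}
$$
With $C=\sqrt{1-S^2}$ and $s_1=\sqrt{3+S^2}$, set
$$
\ell_*=C(S+s_1),\qquad y_*=C^2\bigl(s_1+S-\tfrac13S^3\bigr)-S,\qquad d_*e^{i\theta_*}=(C+iS)(2C+iy_*).
$$
Numerically, $\ell_*\approx1.588$, $d_*\approx1.166$, and $\theta_*\approx56.9^\circ$. The proofs do not use these decimals.

**Proposition 2.5 (Completion to rest).** *We have $d_*>1$ and $0<\theta_*<\pi/2$. Fix $K$ and let $h$ be sufficiently small. Suppose a chain ends at $r=1$ with a contact of scale $h$ with constant $K$, at which*
$$1<|p|\le1+Kh^{3/2}.$$
*Then there is an atom $M>0$ at this contact after which the free solution of (2.3) comes to rest in a time $\ell$, with $g>0$ at all times after the contact. On this piece, $\operatorname{Im}(\bar p\,\dot p)\ne0$, and $|p|<1$ on a nonempty open interval.*

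*The mass, the duration, and the rest position are continuous in the values of $Z$ and $|p|$ at the contact. As $h\to0$, they tend to $S/C$, $\ell_*$, and $d_*e^{i\theta_*}$.*

The inequality $\theta_*<\pi/2$ is essential. It leaves room for two completions and an arc within one half-plane, where Proposition 2.3 applies.

#### 2.2.4 The contact families

**Theorem 2.6 (Infinitely many contacts).** *For all $d\ge2$ and $T,R>0$, there is a relatively open set of centered data, containing swaps, on which (2.1) has a global minimizer and every global minimizer has the active set*
$$
\{t_j^-\}_{j\ge0}\ \cup\ [a^-,a^+]\ \cup\ \{t_j^+\}_{j\ge0},\qquad a^-<a^+ .
$$
*Here $t_j^-\uparrow a^-$ and $t_j^+\downarrow a^+$ are isolated contacts with positive mass, and*
$$
\lim_{j\to\infty}\frac{t_j^\pm-a^\pm}{t_{j+1}^\pm-a^\pm}=\lambda_* .
$$
*On $[a^-,a^+]$ the relative speed is $\sqrt{AR}$. The minimizer is unique if $\varphi<\pi$. If $\varphi=\pi$, it is unique up to isometries that fix the line through the endpoints.*

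The swaps in this set accumulate at the initial distance $d_*R\approx1.166R$ and the value $A=(2\ell_*+\pi-2\theta_*)^2R/T^2\approx18.76R/T^2$.

Adding this one pattern to the catalogue does not complete it, even if sets of measure zero are ignored.

**Theorem 2.7 (Every finite number of contacts).** *For all $d\ge2$, $T,R>0$, and $n\ge2$, there is a nonempty open subset of $\mathbb R^{4d}\times(0,\infty)$ on which (2.1) has a global minimizer and every global minimizer has exactly $n$ contacts. These contacts are isolated and have positive mass.*

*Every centered datum with invariants $(d_*,d_*,2\theta_*,2\ell_*)$ lies in the closure of each of these sets, and in the closure of the set in Theorem 2.6.*

#### 2.2.5 Minimum-time motion

With moving endpoints, the accumulation does not depend on the squared-acceleration objective.

**Theorem 2.8 (Minimum time).** *Consider $r(t)\in\mathbb R^2$ with $|r|\ge1$, $|\ddot r|\le1$, and prescribed initial and final positions and velocities. On a nonempty open subset of the space $\mathbb R^8$ of these data, the minimum-time trajectory exists, is unique, and has infinitely many isolated contacts.*

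At the minimum horizon this is the only feasible trajectory, so it is optimal for every objective.

## 3 Discussion

The eight-family catalogue of [1] and its finiteness theorem both fail under a Euclidean acceleration limit. The failure occurs for global minimizers, for two robots, and with zero endpoint velocities. The global certificate survives for centered data, and it is what proves our examples optimal.

These results limit exact descriptions by finite contact lists. They do not rule out efficient approximation. The heights of successive bridges shrink by a factor tending to $\lambda_*^6\approx940$, so a planner with a fixed tolerance resolves only a few of them.

Three questions remain. First, our construction uses the round acceleration set and does not cover the componentwise limits of [2]. Second, we do not know whether infinitely many contacts occur on an open set of data with a moving barycenter. There we prove only that every finite number $n\ge2$ occurs. Finally, our open sets come from a perturbation argument, and we do not estimate their size.

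## A Proofs

**Proof roadmap.** The argument has four steps.

1. **Reduction.** Near the critical circle, the saturated equations become a scalar sixth-order equation.
2. **Iteration.** The map from one bridge to the next expands its duration and contracts its shape, which gives finite and infinite chains.
3. **Completion.** An explicit, nondegenerate stopping maneuver persists at the ends of short chains, and the certificate proves global optimality.
4. **Openness.** Uniqueness of minimizers makes the map from parameters to data injective, so its image is open. A stability argument then frees the barycenter in the finite case.

### A.1 Additional notation

Write $X=X_1+iX_2$, $V=V_1+iV_2$, and $\zeta=\kappa+i\Omega$. Thus $\kappa=\frac{d}{dt}\log|p|$ and $\dot u=i\Omega u$.

*Reversal* replaces $(r,p)(t)$ by $(\bar r,\bar p)(-t)$. It preserves stationary and saturated triples, the critical circle, and (2.5). We use it to obtain the left half of each construction from the right half.

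We use Brouwer's invariance of domain: a continuous injective map from an open subset of $\mathbb R^k$ to $\mathbb R^k$ is a homeomorphism onto an open set.

### A.2 Proofs for Section 2.2

#### A.2.1 Proof of Proposition 2.2

Put $\nu=\mu/|p|$. Differentiating the reduced state gives
$$
\dot X=V-i\Omega X,\qquad \dot V=-1-i\Omega V,\qquad D_t\zeta=-\zeta^2dt-X\,d\nu .
\tag{A.1}
$$
Conversely, let $Z$ solve (A.1), with $|X|\ge1$ and a finite measure $\nu\ge0$ supported where $|X|=1$. Then
$$
p=-c\exp\int\zeta\,dt,\qquad r=-Xp/|p|,\qquad \mu=|p|\,\nu
$$
is a saturated triple for every $c>0$. Indeed, $\dot r=-Vu$, $\ddot r=u$, and $D_t^2p=-Xp\,\nu=r\mu$.

On a free piece, $\dot\kappa=\Omega^2-\kappa^2$ and $\dot\Omega=-2\kappa\Omega$. Hence
$$
\begin{aligned}
g&=\tfrac12(|X|^2-1), & \dot g&=X_1V_1+X_2V_2,\\
\ddot g&=|V|^2-X_1, & g^{(3)}&=-3V_1-\Omega X_2,\\
g^{(4)}&=3-4\Omega V_2+\Omega^2X_1+2\kappa\Omega X_2,\quad &
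g^{(5)}&=10\kappa\Omega V_2-6\kappa\Omega^2X_1+5\Omega^2V_1+(3\Omega^3-6\kappa^2\Omega)X_2 .
\end{aligned}
\tag{A.2}
$$
All six functions vanish at $Z_c$. Their differentials there are, in order,
$$
dX_1,\quad dV_1+dX_2,\quad 2dV_2-dX_1,\quad -3dV_1-dX_2,\quad dX_1-4dV_2-2d\Omega,\quad 4d\kappa+5dV_1+3dX_2 .
$$
These are independent, so (A.2) gives analytic coordinates. At $Z_c$, the only nonzero component of the free vector field is $\dot\kappa=1$. Thus $g^{(6)}=4$ there. ∎

*Effect of an atom.* We record two consequences of (A.2). An atom of $\nu$ with mass $m$ changes $(\kappa,\Omega)$ by $-m(X_1,X_2)$. It leaves $g,\dot g,\ddot g$ unchanged, and the other jumps are
$$
[\![g^{(3)}]\!]=mX_2^2,\qquad [\![g^{(4)}]\!]=mX_2K_4(Z,m),\qquad [\![g^{(5)}]\!]=-mK_5(Z,m).
\tag{A.3}
$$
Here $K_4,K_5$ are polynomials and $K_5(Z_c,m)=4$.

At a tangential contact, $V=iwX$ with $w$ real, so $V_1=-wX_2$. Near $Z_c$, this gives
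$$
X_2=\frac{g^{(3)}}{3w-\Omega},
\tag{A.4}
$$
where the denominator is close to $2$.

#### A.2.2 Proof of Proposition 2.3

**Comparing costs.** Let $W=\max\{1,|p|\}$, so that $W\ddot r=p$. Call a function in $H^2$ *clamped* if it and its derivative vanish at $0$ and $L$. For clamped $\eta$, (2.3) gives
$$
\int W\langle\ddot r,\ddot\eta\rangle\,dt=\int\langle r,\eta\rangle\,d\mu .
\tag{A.5}
$$
Let $q=r+\eta$ be feasible. We have $|r|=1$ on $\operatorname{supp}\mu$, and $|\ddot r|=1$ wherever $W>1$. Expanding $\int W|\ddot q|^2$ therefore gives
$$
2\bigl(J[q]-J[r]\bigr)=Q[\eta]+\int(|q|^2-1)\,d\mu+\int(W-1)(1-|\ddot q|^2)\,dt,
\tag{A.6}
$$
where $Q[\eta]=\int W|\ddot\eta|^2dt-\int|\eta|^2d\mu$. Both integrals in (A.6) are nonnegative. It remains to bound $Q$, one component at a time.

**Positivity of the kernel.** Give the scalar clamped functions the inner product $\int W\ddot\eta_1\ddot\eta_2\,dt$, with norm $\|\cdot\|_W$. Let $G(\cdot,s)$ represent evaluation at $s\in(0,L)$. The kernel $G$ is symmetric and continuous.

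The function $v=G(\cdot,s)$ satisfies $D_t^2(W\ddot v)=\delta_s$, so $W\ddot v$ is convex and not identically zero. Since $\ddot v$ is orthogonal in $L^2$ to all affine functions, it changes sign at least twice. Convexity forces the sign pattern $+,-,+$. As $\dot v$ vanishes at both ends, it is first positive and then negative. Thus $G>0$ on $(0,L)^2$.

**The projection test.** Let $B$ be the restriction map from the scalar clamped functions to $L^2(\mu)$. Its adjoint is $B^*\psi=\int G(\cdot,s)\psi(s)\,d\mu(s)$.

Put $z=\langle e,r\rangle$. It has a positive minimum on the compact set $\operatorname{supp}\mu\subset(0,L)$. The function $z-\delta$ is clamped, so (A.5) gives $z-\delta=B^*z$. Using this identity and expanding the squares, we obtain
$$
Q[\eta]=\|\eta-B^*B\eta\|_W^2+\delta\int\frac{\eta^2}{z}\,d\mu
+\frac12\iint G(t,s)z(t)z(s)\Bigl(\frac{\eta(t)}{z(t)}-\frac{\eta(s)}{z(s)}\Bigr)^2d\mu(s)\,d\mu(t).
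$$
Hence $Q\ge0$, and $r$ is a global minimizer.

**Equality.** If $\delta>0$, then $Q[\eta]=0$ forces $B\eta=0$ and $\eta=B^*B\eta=0$.

If $\delta=0$, it forces $B\eta$ to be a multiple of $z$. Then $\eta=B^*B\eta$ is the same multiple of $z$ on $[0,L]$. Writing $r=\xi a+ze$, every minimizer therefore has the form $q=\xi a+ze'$ with a constant vector $e'$. Equality in (A.6) requires $|q|=1$ on $\operatorname{supp}\mu$, that is,
$$2(\xi/z)\langle a,e'\rangle+|e'|^2-1=0 .$$
Distinct points of the upper unit semicircle have distinct ratios $\xi/z$. Thus $e'\perp a$ and $|e'|=1$. Conversely, each such $e'$ gives a feasible trajectory with the same cost. ∎

#### A.2.3 Proof of Proposition 2.4

**Short bridges.** Let $\sigma=(\beta,\gamma)\in\mathcal Q:=[0,\frac12]^2$, and give $\mathcal Q$ the maximum norm. Substitute $g(t)=h^6Y(t/h)/180$ in (2.4). The resulting equation is analytic in $h$ and reduces to $Y^{(6)}=720$ at $h=0$. Impose
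$$
Y(0)=Y'(0)=Y(1)=Y'(1)=0,\qquad Y''(0)=2\gamma,\qquad Y''(1)=2(1+\beta+\gamma).
$$
Quintic Hermite interpolation is uniquely solvable. The implicit function theorem therefore gives a solution that is analytic in $(s,h,\sigma)$, for small $|h|$ and $\sigma$ near $\mathcal Q$. It has the form
$$
Y(s)=s^2(1-s)^2\bigl(s^2+\beta s+\gamma+O(h)\bigr).
\tag{A.7}
$$
For $\sigma\in\mathcal Q':=[\frac1{300},\frac13]^2$ and small $h>0$, this is a bridge of duration $h$. We call $\sigma$ its *shape*. Along it, $g^{(j)}=O(h^{6-j})$ for $j\le5$, so $Z=Z_c+O(h)$. Both of its ends satisfy (2.5).

At $h=0$, the Taylor coefficients of $Y$ of orders $2,3,4,5$ at $s=0$ are
$$\gamma,\qquad \beta-2\gamma,\qquad 1-2\beta+\gamma,\qquad \beta-2 .$$
At $s=1$ they are
$$k_2=1+\beta+\gamma,\qquad k_3=4+3\beta+2\gamma,\qquad k_4=6+3\beta+\gamma,\qquad 4+\beta .$$

**Joining two bridges.** We follow the piece $(h,\sigma)$ by an atom of $\nu$ with mass $h\hat m$, and then by the piece $(\lambda h,\sigma')$. By Proposition 2.2, the states match exactly when $g^{(j)}$ matches after the atom for $j=2,\dots,5$.

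Divide the $j$th equation by $h^{6-j}$. By (A.4), $X_2$ is $h^3$ times an analytic function of $(h,\sigma)$. By (A.3), the four equations are therefore analytic at $h=0$, where they read
$$
\lambda^4\gamma'=k_2,\qquad \lambda^3(\beta'-2\gamma')=k_3,\qquad \lambda^2(1-2\beta'+\gamma')=k_4,\qquad 6\hat m=4+\beta+\lambda(2-\beta').
\tag{A.8}
$$
The first two give
$$
\gamma'=\frac{k_2}{\lambda^4},\qquad \beta'=\frac{k_3}{\lambda^3}+\frac{2k_2}{\lambda^4}.
\tag{A.9}
$$
The third becomes $\lambda^4-k_4\lambda^2-2k_3\lambda-3k_2=0$. After division by $(\lambda+1)^3$, this is
$$
\lambda=3+\frac{3\beta}{\lambda+1}+\frac{\gamma(\lambda+3)}{(\lambda+1)^2}.
$$
The right side is nonincreasing for $\lambda>0$. Hence there is exactly one positive root, and it is simple. On $\mathcal Q$ it satisfies $3\le\lambda<4$ and $|\partial_\beta\lambda|+|\partial_\gamma\lambda|\le\frac98$.

We have $1\le k_2\le2$ and $4\le k_3\le\frac{13}2$. Thus (A.9) gives $\gamma'\in[\frac1{256},\frac2{81}]$ and $\beta'\in[\frac1{16},\frac3{10}]$. In particular, $\sigma'$ lies in the interior of $\mathcal Q'$, and $1<\hat m<3$. The absolute row sums of the Jacobian of $\sigma\mapsto\sigma'$ are at most
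$$
\frac5{27}+\frac4{81}+\frac98\Bigl(\frac{39}{162}+\frac{16}{243}\Bigr)<\frac35
\qquad\text{and}\qquad
\frac2{81}+\frac98\cdot\frac8{243}<\frac35 .
$$

Since the root is simple, (A.8) is nondegenerate in $(\lambda,\sigma',\hat m)$. The implicit function theorem gives analytic solutions $\lambda(h,\sigma)$, $\sigma'=\Sigma(h,\sigma)$, and $\hat m(h,\sigma)$ on $[0,\varepsilon]\times\mathcal Q$. For small $\varepsilon$, they satisfy
$$
2\le\lambda\le5,\qquad 1\le\hat m\le3,\qquad \Sigma\in\mathcal Q',\qquad \Sigma(h,\cdot)\text{ is }\tfrac23\text{-Lipschitz}.
\tag{A.10}
$$

**Finite chains.** Start from a bridge $(h,\sigma)$ with $5^nh<\varepsilon$ and $\sigma$ in the interior of $\mathcal Q'$. Apply the joining step $n-2$ times. All durations lie between $h$ and $5^nh$, and all shapes lie in $\mathcal Q'$. The estimates and continuity follow from (A.7) and (A.10). The clearance on the first bridge determines $(h,\sigma)$.

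**Infinite chains.** Number the bridges backwards from the last one. We seek a fixed point of the map
$$
h_0\leftarrow h,\qquad h_{j+1}\leftarrow\frac{h_j}{\lambda(h_{j+1},\sigma_{j+1})},\qquad \sigma_j\leftarrow\Sigma(h_{j+1},\sigma_{j+1})\qquad(j\ge0)
$$
on sequences in $[0,\varepsilon]\times\mathcal Q$. Let $N\ge1$ be a Lipschitz constant for $\lambda$ and $\Sigma$. Use the complete metric
$$\max\Bigl\{6N\sup_j|h_j-\tilde h_j|,\ \sup_j|\sigma_j-\tilde\sigma_j|_\infty\Bigr\}.$$
The shape components of the map have Lipschitz constant at most $\frac16+\frac23$. The duration components have Lipschitz constant at most $\frac12+O(\varepsilon)$. After decreasing $\varepsilon$, the map is a uniform contraction.

Its fixed point depends continuously on $h$ and satisfies $0<h_j\le2^{-j}h$ and $\sigma_j\in\mathcal Q'$. Put $t_j=\sum_{k\ge j}h_k$, and place bridge $j$ on $[t_{j+1},t_j]$.

On this interval $Z=Z_c+O(h_j)$, so $Z(t)\to Z_c$ as $t\downarrow0$. The atoms have total mass $O(h)$. Setting $Z=Z_c$ and $d\nu=dt$ for $t\le0$ therefore gives a solution of (A.1) across $t=0$. The duration, swept angle, and $\int\kappa\,dt$ are uniformly convergent sums of continuous functions of $h$. The clearance determines $h=t_0-t_1$.

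**The ratio.** Let $\sigma_*=(\beta,\gamma)$ be the fixed point of the contraction $\Sigma(0,\cdot)$. Then
$$|\sigma_j-\sigma_*|_\infty\le\tfrac23|\sigma_{j+1}-\sigma_*|_\infty+Nh_{j+1}.$$
Taking upper limits gives $\sigma_j\to\sigma_*$. Hence $h_j/h_{j+1}$, and with it $t_j/t_{j+1}$, tends to $\lambda=\lambda(0,\sigma_*)\ge3$.

At the fixed point, (A.8) gives $\beta=(\lambda^4-1)\gamma-1$ and
$$
\gamma(\lambda^7-3\lambda^4-3\lambda^3+1)=\lambda^3+1,\qquad \gamma(2\lambda^4+5\lambda^2+2)=3 .
$$
Eliminating $\gamma$ yields
$$(\lambda+1)(\lambda^2+\lambda+1)(\lambda^4-2\lambda^3-3\lambda^2-2\lambda+1)=0 .$$
The last factor must vanish, which gives $\lambda+\lambda^{-1}=1+\sqrt6$. ∎

#### A.2.4 Proof of Proposition 2.5

Put the contact at $t=0$. As $h\to0$, the values $(r,\dot r,p,\dot p)$ just before the atom tend to $(1,i,-1,-i)$. We first treat these limiting values.

**The limiting maneuver.** After an atom $M>0$, we have $p(t)=-1+(M-i)t$. Write $M=S/C$ with $S,C>0$ and $S^2+C^2=1$, where $S$ is for now a free parameter. In the orthonormal frame $e_1=C+iS$, $e_2=ie_1$,
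$$
r(0)=Ce_1-Se_2,\qquad \dot r(0)=Se_1+Ce_2,\qquad p=-(Ce_1+se_2),\qquad s:=t/C-S .
$$
Thus $|p|<1$ exactly when $0<t<2SC$.

Let the final time $\ell$ correspond to $s=s_1>S$. Put $P=\sqrt{C^2+s_1^2}$ and $\Lambda=\log\frac{s_1+P}{1+S}$. Integrating $\ddot r=\operatorname{sat}(p)$ gives
$$
\dot r(\ell)=\bigl(S-C^2(2S+\Lambda)\bigr)e_1+C(2-P)e_2 .
\tag{A.11}
$$
The second component vanishes exactly when $s_1=\sqrt{3+S^2}$, and its derivative in $s_1$ is nonzero. Along this curve the first component is $C^2\Phi(S)$.

We have $\Phi(0.8)<0.63-\log2<0$ and $\Phi(0.82)>0.86-\log2.2>0$. On $[0.8,0.82]$,
$$
\Phi'(S)=\frac{1+S^2}{(1-S^2)^2}-2-\frac{S}{s_1(2+s_1)}+\frac1{1+S}>9 .
$$
Hence (2.6) has a unique root there, and it is simple. The change of variables $(S,s_1)\mapsto(M,\ell)$ is a diffeomorphism. Thus $(M,\ell)\mapsto\dot r(\ell)$ has a zero with invertible Jacobian at $(S/C,\ell_*)$. Fix this root, for which $M>\frac43$.

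**The rest position.** Since $\dot r(\ell_*)=0$,
$$
r(\ell_*)=r(0)-\int_0^{\ell_*}t\,\ddot r\,dt
=r(0)+C^2\int_{-S}^{s_1}\frac{(s+S)(Ce_1+se_2)}{\max\{1,\sqrt{C^2+s^2}\}}\,ds .
$$
With $P=2$ and $\Lambda=S/C^2-2S$, the two components are
$$
C+C^3(2S^2+1+S\Lambda)=2C,\qquad
-S+C^2\Bigl(\tfrac23S^3+S+\tfrac12(2s_1-S-C^2\Lambda)\Bigr)=y_* .
$$
For $0.8\le S\le0.82$, we have $0.3276\le C^2\le0.36$ and $2.5\le s_1+S-S^3/3\le2.6$. Hence $|y_*|<0.14$. The point
$$r(\ell_*)=(2C^2-Sy_*)+iC(2S+y_*)$$
therefore lies in the open first quadrant. This proves $0<\theta_*<\pi/2$. Also $d_*\ge2C>1$.

**Clearance in the limit.** For $0<t\le2SC\le1$, we have $r=(1-t^2/2+Mt^3/6)+i(t-t^3/6)$. Thus
$$
|r|^2-1=\frac{Mt^3}3-\frac{t^4}{12}-\frac{Mt^5}6+\frac{(1+M^2)t^6}{36}\ge\frac{2M-1}{12}\,t^3>0 .
$$
The function $\langle e_1,r\rangle$ is concave and has zero derivative at $\ell_*$, so it increases on $[0,\ell_*]$. At $t=2SC$ it equals $C(1+2S^4)>0.57\cdot1.8>1$. Hence $g>0$ on all of $(0,\ell_*]$.

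**Persistence of the stop.** The map $\operatorname{sat}$ is Lipschitz and is smooth off the unit circle. A nonconstant affine $p$ meets that circle at most twice. By dominated convergence, the final velocity is therefore a $C^1$ function of $M$, $\ell$, and the initial values.

The implicit function theorem gives $M$ and $\ell$ for all nearby initial values, with the stated continuity and limits. In the limit, $\operatorname{Im}(\bar p\,\dot p)=1$ and $|p(SC)|<1$. Thus $\operatorname{Im}(\bar p\,\dot p)\neq0$ and $|p(SC)|<1$ for small $h$.

**Persistence of clearance.** In the limiting maneuver, both $-\frac d{dt}|p|$ and $3\langle\dot r,p\rangle+\langle r,\dot p\rangle$ equal $M>\frac43$ at $t=0^+$. So there is $\tau>0$, independent of small $h$, such that both are at least $1$ on $(0,\tau]$. On $[\tau,\ell]$, uniform convergence gives $g>0$.

On $[0,\tau]$, the norm $|p|$ decreases and reaches $1$ at a time $t_s\le Kh^{3/2}$. Before $t_s$, the motion is free and saturated with bounded reduced state, so $g^{(5)}=O(1)$ by (A.2).

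At the contact, $X_2=O(h^3)$ by (2.5) and (A.4). The atom is bounded, so (A.3) gives $g^{(3)}(0^+)=O(h^3)$ and $g^{(4)}(0^+)=O(h^2)$. For $0\le t\le t_s$, Taylor's formula now yields
$$
\ddot g(t)\ge\frac{h^4}K-O\bigl(h^3t_s+h^2t_s^2+t_s^3\bigr)\ge\frac{h^4}K-O(h^{9/2})>0 .
$$
On $(t_s,\tau]$ we have $\ddot r=p$, and hence $g^{(3)}=3\langle\dot r,p\rangle+\langle r,\dot p\rangle\ge1$. Since $\ddot g$ is continuous, it is positive on $[0,\tau]$. Together with $g(0)=\dot g(0)=0$, this gives $g>0$ on $(0,\tau]$. ∎

#### A.2.5 Proof of Theorem 2.6

**Construction.** For small $\varepsilon>0$, consider the nonempty open set
$$
U=\bigl\{(c,h_-,h_+,\Delta):\ 0<h_\pm<\varepsilon,\ \ h_\pm^{7/4}<c-1<h_\pm^{3/2},\ \ \Delta>0\bigr\}\subset\mathbb R^4 .
$$
Take an arc of the critical circle with duration $\Delta$ and $|p|=c$. Attach the infinite chain with parameter $h_+$ on the right, and the reversed chain with parameter $h_-$ on the left. Call the result the *core*.

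On each chain, $\kappa=O(h_\pm)$ for a time $O(h_\pm)$, so $|p|=c(1+O(h_\pm^2))$. The inequalities defining $U$ give
$$1<|p|\le1+2h_\pm^{3/2}.$$
The core is therefore stationary, and Proposition 2.5 applies at both ends. We obtain a stationary triple from rest to rest with strictly separated endpoints. It has the stated active set, masses, ratios, and speed on the arc.

Let $\Theta(c,h)$ be the angle swept by a chain plus the angle from its end contact to the rest position. Let $D(c,h)$ be the corresponding duration. The total angle and horizon are
$$
\varphi=\Delta+\Theta(c,h_-)+\Theta(c,h_+),\qquad L=\Delta+D(c,h_-)+D(c,h_+).
\tag{A.12}
$$
As $h\to0$, we have $\Theta\to\theta_*$ and $D\to\ell_*$. We may therefore assume $0<\Theta<\pi/2$. Define the continuous map $\mathcal E=(|r_0|,|r_L|,\varphi,L):U\to\mathbb R^4$.

**Global optimality for $\varphi\le\pi$.** Along the core, the angular speed $\operatorname{Im}(V/X)$ is positive. Each completion adds an angle close to $\theta_*>0$. Hence all contact positions lie strictly inside the sector from $r_0$ to $r_L$.

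If $\varphi<\pi$, let $e$ be the unit normal, within the plane, to the line through $r_0$ and $r_L$, oriented so that $\delta>0$. Each contact position is a positive combination of $r_0$ and $r_L$, so its projection on $e$ is positive. If $\varphi=\pi$, let $e$ bisect the sector, so that $\delta=0$. In both cases, Proposition 2.3 gives global optimality in $\mathbb R^d$ and the stated uniqueness.

**Openness.** Suppose two parameter vectors have the same image under $\mathcal E$.

If $\varphi\le\pi$, uniqueness shows that they give the same functions $|r|$ and $|\ddot r|$. The first determines $h_-$, $h_+$, and $\Delta$. The second determines $|p|$ on the part of the last piece where $|p|<1$. Since $|p|^2$ is a polynomial on that piece, it determines $|p|$ at the last contact. This value is $c$ times a positive function of $h_+$, so $c$ is determined too.

If $\varphi>\pi$, subtract $\varphi-\pi$ from both values of $\Delta$. They remain positive because $\Theta<\pi/2$. By (A.12), the images still agree, and the previous case applies.

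Thus $\mathcal E$ is injective and $\mathcal E(U)$ is open. The centered data whose invariants lie in $\mathcal E(U)$ form the required set. Choosing $h_-=h_+$ and $\Delta=\pi-2\Theta$ gives $r_L=-r_0$, which is a swap. ∎

#### A.2.6 Proof of Theorem 2.7

**Centered data.** Take a chain with $n-1$ bridges and parameters $(h,\sigma)$. Scale $p$ so that $|p|=c$ at its first contact, where $h^{7/4}<c-1<h^{3/2}$. For small $h$, we again have $1<|p|\le1+2h^{3/2}$. Complete both ends by Proposition 2.5.

The result has exactly $n$ contacts. Each has positive mass and $\ddot g>0$. As $h\to0$, its invariants tend to $(d_*,d_*,2\theta_*,2\ell_*)$. Since $2\theta_*<\pi$, the sector argument in Section A.2.5 makes it the unique minimizer of (2.2).

The map $\mathcal E_n$ from $(h,\sigma,c)\in\mathbb R^4$ to the invariants is continuous. It is injective, since $|r|$ determines $(h,\sigma)$ and $|\ddot r|$ then determines $c$. Hence it is a homeomorphism onto an open set.

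The limit above gives the closure statement for these sets. Letting $h_-=h_+\to0$ and $\Delta\to0$ in (A.12) gives it for the set in Theorem 2.6.

It remains to prove that the contact count persists under arbitrary small changes of the datum. Fix a centered datum $\omega$ with invariants in the image of $\mathcal E_n$. Let $x=(x_1,x_2)$ be its minimizer, with triple $(r,p,\mu)$. Use the units of Remark 2.1 for $\omega$ throughout, and let $\omega_k\to\omega$ be any sequence of data.

**Convergence of minimizers.** Keep the endpoints and horizon of $\omega$, but require separation $1+\epsilon$ and take $A=1-\epsilon$. For small $\epsilon>0$, the invariants of this problem remain in the image of $\mathcal E_n$. By continuity of $\mathcal E_n^{-1}$, its optimal cost tends to that of $\omega$ as $\epsilon\to0$.

Add to its minimizer the cubics, with zero endpoint velocities, that move the endpoints to those of $\omega_k$. The result is feasible for $\omega_k$ when $k$ is large. The direct method then gives minimizers for $\omega_k$, and the upper limit of their costs is at most the cost of $x$.

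Let $x^k$ be any such minimizers. Every weak $H^2$ limit point is a minimizer for $\omega$, and so equals $x$. The costs converge as well. Hence $x^k\to x$ strongly in $H^2$.

**Convergence of multipliers.** The maximum principle with state constraints [10, Chapter 9] gives $\alpha_k\ge0$, a finite measure $\mu_k\ge0$ supported on the active set of $x^k$, and continuous functions $p_1^k,p_2^k$. They are not all zero, and they satisfy
$$
D_t^2p_1^k=r^k\mu_k=-D_t^2p_2^k,\qquad
\ddot x_i^k(t)\in\operatorname*{argmax}_{|v|\le A_k/2}\bigl(\langle p_i^k(t),v\rangle-\alpha_k|v|^2\bigr)\quad\text{a.e.}
\tag{A.13}
$$
Normalize them by $\alpha_k+\mu_k([0,L])+\max|p_1^k|+\max|p_2^k|=1$.

The derivatives $\dot p_i^k$ have bounded mean and bounded variation, so the $p_i^k$ are uniformly Lipschitz. Along a subsequence, $\alpha_k$ converges, $\mu_k$ converges weakly, $p_i^k$ converges uniformly, and $\ddot x^k\to\ddot x$ almost everywhere. The limit $(\alpha,\tilde\mu,\tilde p_1,\tilde p_2)$ satisfies the normalization, the support condition, and (A.13) for $x$.

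We claim that this limit is $\alpha\cdot(1,\mu,p,-p)$. On the part of the first piece where $|p|<1$, the maximum in (A.13) is interior. There $\tilde p_1=2\alpha\ddot x_1=\alpha p$. Both sides are affine, so they agree up to the first contact.

Suppose they agree up to a contact $t_j$. On the next piece,
$$
\tilde p_1(t)-\alpha p(t)=(\tilde\mu-\alpha\mu)(\{t_j\})\,(t-t_j)\,r(t_j).
$$
By (A.13), $\tilde p_1(t)$ is a real multiple of $\ddot x_1(t)$, and hence of $p(t)$. But $\operatorname{Im}(\bar p\,\dot p)\ne0$ on every piece, so $p(t)$ is parallel to $r(t_j)$ at most once on this piece. The coefficient must therefore vanish.

Induction gives $\tilde p_1=\alpha p$ and $\tilde\mu=\alpha\mu$. The same argument gives $\tilde p_2=-\alpha p$. This proves the claim, and the normalization forces $\alpha>0$.

**Counting contacts.** For large $k$, the acceleration $\ddot x_i^k$ is the projection of $p_i^k/(2\alpha_k)$ onto the ball of radius $A_k/2$. Thus $x^k\to x$ in $C^2$.

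The clearance of $x^k$ is then positive outside small fixed neighborhoods of the $n$ contacts, and strictly convex inside them. Being nonnegative, it has at most one zero in each neighborhood. Since $\mu_k\to\alpha\mu$, each neighborhood carries positive $\mu_k$-mass and so contains a zero.

Every sequence of minimizers for data tending to $\omega$ thus has a subsequence with exactly $n$ isolated contacts of positive mass. The conclusion therefore holds on a full neighborhood of $\omega$. ∎

#### A.2.7 Proof of Theorem 2.8

**Construction.** Take the core of Section A.2.5 as a saturated triple with $c=1$ and $\frac14<\Delta<\frac12$, rotated by an angle $\vartheta$. At each end, add an atom of $\nu$ with mass $m_\pm>0$ and a free saturated piece of duration $\tau_\pm>0$. Let $[0,D]$ be the total time interval.

Choose $h_\pm$ and $m_\pm$ small, and then $\tau_\pm$ small. Then $\ddot g>0$ and $\Omega>0$ on the added pieces, and
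$$
\tfrac14<D<1,\qquad |p|>\tfrac34,\qquad \mu([0,D])<\tfrac34,\qquad |\langle p,\dot r\rangle|<\tfrac1{32}\ \text{ at }t=0,D .
\tag{A.14}
$$
These conditions hold on a small open set of parameters $(\vartheta,\Delta,h_\pm,m_\pm,\tau_\pm)\in\mathbb R^8$.

**Optimality.** Let $q$ be feasible, with the same endpoint states and duration $\rho D$, where $0<\rho\le1$. Put $\eta(t)=q(\rho t)-r(t)$. At both ends, $\eta=0$ and $\dot\eta=-(1-\rho)\dot r$. Since $|\ddot r+\ddot\eta|^2\le\rho^4\le\rho^2$,
$$
(\rho^2-1)\int|p|\,dt\ \ge\ 2\int\langle p,\ddot\eta\rangle\,dt+\int|p|\,|\ddot\eta|^2dt .
$$
Integrate by parts twice, and use $2\langle r,\eta\rangle\ge-|\eta|^2$ on $\operatorname{supp}\mu$. This gives
$$
0\ \ge\ (1-\rho)\Bigl((1+\rho)\int|p|\,dt-2\bigl[\langle p,\dot r\rangle\bigr]_0^D\Bigr)+\Bigl(\int|p|\,|\ddot\eta|^2dt-\int|\eta|^2d\mu\Bigr).
$$
By (A.14), the factor multiplying $1-\rho$ exceeds $\frac3{16}-\frac18>0$. Since $\eta$ vanishes at both ends, $\max|\eta|^2\le D^3\int|\ddot\eta|^2dt$. The last bracket is therefore positive unless $\eta=0$. Hence $\rho=1$ and $q=r$.

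**Openness.** The endpoint states now determine $r$, and hence $\vartheta$, $\Delta$, $h_\pm$, and $\tau_\pm$. On each free piece, $u=\ddot r$ determines $\Omega$ and $\kappa=-\dot\Omega/(2\Omega)$. The jumps of $\zeta$ then determine $m_\pm$. The map from parameters to endpoint states is continuous and injective, so its image is open in $\mathbb R^8$. ∎

## References

[1] J. Kamm, A. Terpin, and R. D'Andrea. A complete analytical characterization of optimal collision-free motion for two robots. arXiv:2610.41558, 2026.

[2] J. Kamm, A. Terpin, and R. D'Andrea. Contact-based optimization for collision-free motion planning for a million robots. arXiv:2610.41548, 2026.

[3] F. Augugliaro, A. P. Schoellig, and R. D'Andrea. Generation of collision-free trajectories for a quadrocopter fleet: A sequential convex programming approach. In *IEEE/RSJ International Conference on Intelligent Robots and Systems*, pages 1917–1922, 2012.

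[4] H. Robbins. Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.*, 31:85–99, 1980.

[5] V. V. Dikusar and A. A. Milyutin. *Qualitative and Numerical Methods in the Maximum Principle*. Nauka, Moscow, 1989. In Russian.

[6] Y. Wang, C. Hu, Z. Li, Y. Lin, S. Lin, and S. He. Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints (extended version). arXiv:2403.17675, 2024.

[7] D. Karamzin, A. Zhukova, R. Chertovskih, and P. A. Aguiar. Time-optimal elevator control with higher-order state constraints: analysis and computation of boundary contacts. arXiv:2609.11348, 2026.

[8] N. P. Osmolovskii, A. Figura, M. Kośka, and M. Wojtowicz. Extremals in the problem of minimum time obstacle avoidance for a 2D double integrator system. *Control and Cybernetics*, 44(2), 2015.

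[9] M. I. Zelikin and V. F. Borisov. *Theory of Chattering Control*. Birkhäuser, Boston, 1994.

[10] R. Vinter. *Optimal Control*. Birkhäuser, Boston, 2000.
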